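\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{The optimal rate of one-bit norm estimation by counting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that the norm of $x\in\R^n$ is to be estimated from the bits $\sign(\ip{a_i,x}-\tau)$, and that the estimator is told only how many of them are positive. Knudson, Saab and Ward showed that about $s\delta^{-2}$ Gaussian measurements give accuracy $\delta$ for all $s$-sparse vectors in an annulus. We determine, in high dimension and up to logarithmic factors, what the best choice of the vectors $a_i$ achieves. Without sparsity, $n\delta^{-3/2}$ measurements are necessary and sufficient. The optimal error from $m$ measurements is therefore $(n/m)^{2/3}$, strictly between the rate of independent sampling and the rate of unrestricted decoding. For $s$-sparse vectors and designs that do not depend on the sparsity basis, the optimal number is $s\delta^{-3/2}$, $\sqrt{sn}/\delta$ or $s\delta^{-2}$, with transitions at $n=s/\delta$ and $n=s/\delta^2$.
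\end{abstract}

\section{Introduction}

In one-bit compressive sensing \cite{BB}, a vector $x\in\R^n$ is observed through the signs of linear forms, which are unaffected by rescaling $x$. Knudson, Saab and Ward \cite{KSW} restored the scale by moving the threshold away from zero. In the simpler of their two methods, all comparators share one threshold $\tau>0$,
\[
y_i=\sign(\ip{a_i,x}-\tau),\qquad i=1,\dots,m,
\]
and $\|x\|_2$ is read off from the number of positive bits. The estimator needs neither the vectors $a_i$ nor the order of the bits. This paper determines how accurate such a device can be.

\subsection{Measurement model and objectives}

A \emph{counter} consists of vectors $a_1,\dots,a_m\in\R^n$ and a nondecreasing function $D$. Put
\[
N(x)=\#\{i:\ip{a_i,x}\ge\tau\}.
\]
The counter is \emph{$\delta$-accurate} on a set if
\[
\big|D(N(x))-\|x\|_2\big|\le\delta\quad\text{for every $x$ in the set with }1\le\|x\|_2\le2 .
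\]
Monotonicity of $D$ is no restriction when the $a_i$ are distinct (Remark \ref{rem:mono}).

Let $m^*(n,s,\delta)$ be the least $m$ for which some random counter has the following property: for each orthonormal basis, with probability at least $1/2$, it is $\delta$-accurate on the vectors that are $s$-sparse in that basis. For $s=n$, randomness and the basis play no role, and $m^*$ is the least size of a counter that is $\delta$-accurate on $\R^n$. Our objective is to find $m^*$.

\subsection{Prior work}

{\bf Counting with Gaussian vectors.} For the annulus above, the uniform guarantee of \cite{KSW} reads as follows.

\begin{theorem}[Theorem 11 of \cite{KSW}]\label{thm:ksw}
Let the $a_i$ be independent standard Gaussian vectors, let $\tau=3/5$, and let $D$ invert the expected count. If $m\ge C\delta^{-2}s\log(4n/(s\delta))$, then with probability at least $1-14e^{-c\delta^2m}$ this counter is $\delta$-accurate on the $s$-sparse vectors.
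\end{theorem}

The factor $\delta^{-2}$ comes from independent sampling. It also appears in later uniform versions of the Dvoretzky--Kiefer--Wolfowitz inequality, such as \cite{BM}. We know of no earlier counter that improves the exponent $2$ by a fixed amount while keeping $m$ linear in the dimension.

{\bf Unrestricted decoders.} A decoder that knows the $a_i$ and each individual bit can recover the entire signal from about $s/\delta$ measurements, and this is optimal for recovery \cite{JLBB,MM}. See \cite{CY} for a result of this kind with a fixed threshold. The experiments in \cite{KSW} were reported to suggest the same $1/m$ decay for counting.

\subsection{Contributions of this paper}

Throughout, $\ell=\log(1/\delta)$, and $M$ is the median of the three numbers $s/\delta$, $n$, $s/\delta^2$. Thus
\[
\frac{\sqrt{sM}}{\delta}=
\begin{cases}
s\,\delta^{-3/2}, & s\le n\le s/\delta,\\
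\sqrt{sn}\;\delta^{-1}, & s/\delta\le n\le s/\delta^2,\\
s\,\delta^{-2}, & n\ge s/\delta^2 .
\end{cases}
\]

\begin{theorem}\label{thm:main}
There are absolute constants $C,\delta_0>0$ and a function $s_0$ such that, for $0<\delta\le\delta_0$ and $n\ge s\ge s_0(\delta)$,
\[
\ell^{-C}\,\frac{\sqrt{sM}}{\delta}\ \le\ m^*(n,s,\delta)\ \le\ C\ell^{2}\log\Big(\frac{en}{s}\Big)\frac{\sqrt{sM}}{\delta}.
\]
The upper bound holds for all $s\ge1$, and the factor $\log(en/s)$ can be omitted if $n\le s/\delta^2$. In particular, for $n\ge s_0(\delta)$,
\[
\ell^{-C}\,n\,\delta^{-3/2}\ \le\ m^*(n,n,\delta)\ \le\ C\ell^{2}\,n\,\delta^{-3/2}.
\]
\end{theorem}

Up to logarithms, Gaussian counting is therefore optimal precisely when it uses at most $n$ measurements. In the oversampled regime it can be improved by a polynomial factor, with the same comparators and the same single count. In high dimension, no counter attains the rate $1/m$ uniformly.

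\begin{itemize}
\item {\bf\emph{Construction.}} We take a tight frame with $p$ directions and place about $J$ hyperplanes across each, so that the count imitates $\|x\|_2^2$. For $s=n$, saturation along the frame directions causes an error of order $n/p$, and rounding causes an error of order $\sqrt{n/p}/J$. The choice $p\approx n/\delta$, $J\approx\delta^{-1/2}$ gives the exponent $3/2$.
\item {\bf\emph{Lower bound.}} We show that an arbitrary arrangement suffers from both errors. Testing it on a Gaussian vector with added spikes shows that few hyperplanes are nearly parallel. A bound on fourth derivatives of the smoothed count then shows that the jumps across non-parallel hyperplanes cannot cancel. Nothing is assumed about the smoothness of $D$ or the lengths of the $a_i$.
\end{itemize}

\subsection{Related work}

Cheang and Barron \cite{CB} approximated the ball in $\R^n$ to accuracy $\delta$ by a vote among $O(n^2\delta^{-2})$ half-spaces. Taking a sublevel set of $N$ in Theorem \ref{thm:main} does this with $O(n\delta^{-3/2}\ell^2)$ half-spaces of equal weight. For spherical caps \cite{Beck} and hyperplane tessellations \cite{BL}, stratified sampling lowers the exponent $2$ by about $2/n$. That gain vanishes as the dimension grows, whereas ours does not.

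The construction combines two known ideas. One is dithered rounding \cite{GS}. The other is that the large coefficients in a random frame carry little energy, as in Kashin's representations \cite{LV}. Quadratic forms play a similarly exceptional role in subspace sketching \cite{LWW}. The lower bound uses the classical comparison of trace with rank and A.~A.~Markov's inequality for polynomials.

\section{Preliminaries}

The letters $C,c$ stand for positive absolute constants, and $\delta$ is always below a sufficiently small absolute constant. We write $X\lesssim Y$ for $X\le\ell^{C}Y$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. The variables $\gamma,\gamma_j$ are independent standard Gaussians, with density $\phi$.

We use the following standard facts.
\begin{itemize}
\item If $y$ is a centered Gaussian vector, then $\Prob(|\ip{\theta_i,y}|<b_i\ \forall i)\ge\prod_i\Prob(|\ip{\theta_i,y}|<b_i)$ (\v Sid\'ak \cite{Si}).
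\item If $Z$ is a polynomial of degree at most $3$ in Gaussian variables, then $\|Z\|_{L^k}\le k^{3/2}\|Z\|_{L^2}$ for $k\ge2$ (hypercontractivity \cite{Ja}).
\item A $1$-Lipschitz function on the sphere of radius $\sqrt d$ in $\R^d$ deviates from its mean by more than $t$ with probability at most $2e^{-ct^2}$ \cite{Ve}. By a net argument, if $O:\R^s\to\R^n$ is a uniformly random isometry and $P_V$ projects onto a fixed subspace of dimension $r\ge s$, then $\|\frac nrO^TP_VO-I\|\le C\sqrt{s/r}$ with probability at least $1-2e^{-s}$.
\end{itemize}

The first lemma bounds a derivative by function values.

\begin{lemma}\label{lem:markov}
If $|F|\le\varepsilon$ and $|F^{(k)}|\le L$ on $[0,t_0]$, then
$|F'(0)|\le 2k^2t_0^{-1}\big(\varepsilon+Lt_0^k/k!\big)$.
\end{lemma}
\begin{proof}
The Taylor polynomial $P$ of $F$ at $0$, of degree $k-1$, is bounded by $\varepsilon+Lt_0^k/k!$ on $[0,t_0]$. Markov's inequality \cite{BE} gives $|P'(0)|\le2k^2t_0^{-1}\max_{[0,t_0]}|P|$.
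\end{proof}

Call a quartic form $q(\theta)=\sum_r\ip{\theta,B_r\theta}^2$ \emph{$\kappa$-admissible} if the matrices $B_r$ are symmetric and
\[
\sum_r\ip{B_r,Z}^2\le\|Z\|_F^2\quad\text{for every matrix }Z,\qquad\qquad \sum_rB_r^2\preceq\kappa^2I.
\]
The first condition says that the Gram matrix of the $B_r$ has norm at most $1$. It implies $0\le q\le1$ on the unit sphere. The second lemma supplies admissible forms that are large on a prescribed set.

\begin{lemma}\label{lem:test}
Let $\theta_1,\dots,\theta_m$ be unit vectors and let $P$ be an orthogonal projection. Put $u_i=P\theta_i$ and $\rho_{ij}=\ip{u_i,u_j}$. For every set $R$ of indices and every $\kappa\ge1$, there are a $\kappa$-admissible $q$ and an orthogonal projection $\Pi$ of rank at most $|R|/\kappa^2$ such that
\begin{align}
q(\theta_i)&\ge1-4\|\theta_i-u_i\|^2-4\|\Pi u_i\|^2 &&(i\in R),\label{eq:q1}\\
\Big(\sum_iw_iq(\theta_i)\Big)^2&\le|R|\sum_{i,j}w_iw_j\rho_{ij}^4 &&(w\in\R^m).\label{eq:q2}
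\end{align}
\end{lemma}
\begin{proof}
Let $(Z_r)$ be an orthonormal basis of the span of $\{u_iu_i^T:i\in R\}$. The matrix $\sum_rZ_r^2$ has trace at most $|R|$. Let $\Pi$ be its spectral projection for the eigenvalues above $\kappa^2$. It has the stated rank and commutes with $P$. The matrices $B_r=(I-\Pi)Z_r(I-\Pi)$ define a $\kappa$-admissible $q$.

Fix $i\in R$. We may assume $u_i\ne0$, and we put $y=(I-\Pi)u_i$. Then $q(\theta_i)$ is the squared norm of the projection of $yy^T$ onto a space containing $u_iu_i^T$. Hence
\[
q(\theta_i)\ge\ip{y,u_i}^4=\|y\|^8\ge1-4(1-\|y\|^2),
\]
which is \eqref{eq:q1}. For \eqref{eq:q2}, apply Cauchy--Schwarz to
$\sum_iw_iq(\theta_i)=\ip{\sum_iw_iu_i^{\otimes4},\sum_rB_r\otimes B_r}$
and use $\sum_{r,r'}\ip{B_r,B_{r'}}^2\le|R|$.
\end{proof}

\section{Main results}

The upper bound in Theorem \ref{thm:main} follows from Theorem \ref{thm:ksw} when $n\ge s/\delta^2$, and from Theorem \ref{thm:upper} otherwise. For the lower bound, choose the sparsity basis uniformly at random. By Fubini's theorem, some realization of the counter succeeds with probability at least $1/2$ on the span of the first $s$ basis vectors, and Theorem \ref{thm:lower} applies to it.

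\subsection{A counter built on a tight frame}

\begin{theorem}\label{thm:upper}
Let $1\le s\le n\le s/\delta^2$. There is a random counter with rotation-invariant law and $m\le C\ell^2\sqrt{sM}/\delta$ which, with probability at least $1-\delta^s$, is $\delta$-accurate on the $s$-sparse vectors.
\end{theorem}

\begin{proof}
For a large constant $C_1$, put
\[
p=\lceil C_1\ell M\rceil\ge n,\qquad \Delta=\delta\sqrt{M/s}\le1,\qquad T=4\sqrt\ell,\qquad K=\lceil4T^2/\Delta\rceil .
\]
Let $U$ be $\sqrt p$ times a uniformly random isometry from $\R^n$ to $\R^p$, with rows $U_j$. Let $\xi_1,\dots,\xi_p$ be independent and uniform on $(0,1)$. The counter consists of the vectors and the function
\[
\pm\frac{\tau\,U_j}{\sqrt{\Delta(k-\xi_j)}}\quad(1\le j\le p,\ 1\le k\le K),\qquad\qquad D(N)=\sqrt{\Delta N/p}.
\]
Then $m=2pK$ is as claimed. Writing $z=Ux$, we have $N(x)=\sum_j\chi_j(|z_j|)$, where
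\[
\chi_j(t)=\min\{K,\lfloor t^2/\Delta+\xi_j\rfloor\}.
\]
For fixed $t\ge0$, the variable $\chi_j(t)$ takes at most two consecutive values and has mean $\chi(t)=\min\{K,t^2/\Delta\}$.

Since $n\le s/\delta^2$, the $s$-sparse vectors of norm at most $2$ have a $\delta^4$-net with at most $\delta^{-7s}$ points. For each net point, the estimates below fail with probability at most $\delta^{8s}$.

\emph{Saturation.} Since $\|z\|^2=p\|x\|^2$,
\[
0\le p\|x\|^2-\Delta\sum_j\chi(|z_j|)\le\sum_j(z_j^2-4T^2)_+\le4\dist(z,[-T,T]^p)^2 .
\]
For fixed $x$, the vector $z$ is uniform on a sphere of radius at most $2\sqrt p$. Thus $\Prob(|z_j|>t)\le2e^{-t^2/8}$, and the expected squared distance is at most $C\delta^2p$. By concentration, the distance is at most $C\delta\sqrt p+C\sqrt{s\ell}$ at all net points. It is $\sqrt p$-Lipschitz in $x$, so such a bound holds for every $s$-sparse $x$ with $\|x\|\le2$.

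\emph{Rounding.} Condition on $U$. For a net point $x^0$, put $z^0=Ux^0$. By Hoeffding's inequality, each of the two sums $\sum_j\chi_j((|z^0_j|\pm\delta^2)_+)$ is within $C\sqrt{s\ell p}$ of its mean. If $\|x-x^0\|\le\delta^4$, then $|z_j-z_j^0|\le\delta^2$ for all but $\delta^4p$ indices. The $\chi_j$ are nondecreasing, $\Delta K\le C\ell$, and $\Delta\chi$ is $C\sqrt\ell$-Lipschitz. Therefore
\[
\Delta\Big|N(x)-\sum_j\chi(|z_j|)\Big|\le C\Delta\sqrt{s\ell p}+C\ell\delta^2p .
\]

Adding the two errors and taking $C_1$ large, we obtain
\[
\big|D(N(x))^2-\|x\|^2\big|\le C\Big(\frac{s\ell}{p}+\Delta\sqrt{\frac{s\ell}{p}}+\ell\delta^2\Big)\le\delta .
\]
For $\|x\|\ge1$ this implies $|D(N(x))-\|x\||\le\delta$.
\end{proof}

\begin{remark}[Bit errors]
Flipping any $\beta m$ bits changes $D(N)^2$ by at most $2\beta K\Delta\le C\beta\ell$.
\end{remark}

\subsection{A lower bound for every counter}

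\begin{theorem}\label{thm:lower}
Let $n\ge s\ge s_0(\delta)$. Suppose that a fixed counter in $\R^n$ is $\delta$-accurate on a uniformly random $s$-dimensional subspace with probability at least $1/2$. Then $m\gtrsim\sqrt{sM}/\delta$.
\end{theorem}

\begin{proof}
We may assume that $m\le s/\delta^2$ and that all $a_i\neq0$. Also $m\ge s$, since otherwise $N$ vanishes on a line in every $s$-dimensional subspace. The notation $o(\cdot)$ refers to $s\to\infty$ with $\delta$ fixed, uniformly in $n$ and in the counter. In particular, an event of probability $o(1)$ changes an expected count by $o(s)$.

\medskip\noindent
{\bf Step (I): choice of a subspace and a radius.}
Let $\alpha_i=a_i/\|a_i\|$. For a uniformly random isometry $O:\R^s\to\R^n$, put $\theta_i=O^T\alpha_i/\|O^T\alpha_i\|$. For a subspace $V\subset\R^n$ of dimension $r\ge s$, put $\Xi_V=\frac nrO^TP_VO-I$.

Step (III) uses a family of $O(sm)$ subspaces $V$ that depends only on the $a_i$. With probability $1-o(1)$, for all these $V$ and all $i,j$,
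\begin{gather}
\tfrac ns\ip{O^T\alpha_i,O^T\alpha_j}=\ip{\alpha_i,\alpha_j}+o(1),\qquad
\|\Xi_V\|\le C\sqrt{s/r},\qquad \tr\Xi_V=o(s),\label{eq:haar1}\\
\ip{\theta_i,\Xi_V\theta_i}=\tfrac sr\|P_V\alpha_i\|^2-\tfrac sn+o(1).\label{eq:haar2}
\end{gather}
These follow from concentration on the sphere and a union bound. For \eqref{eq:haar2}, write $O\theta_i=\sqrt p\,\alpha_i+\sqrt{1-p}\,\zeta$, where $p=(1+o(1))s/n$ and $\zeta$ is uniform on the unit sphere of $\alpha_i^\perp$. Then use $\frac nr\|P_V\zeta\|^2=1+o(1)$ and $|\ip{P_V\alpha_i,\zeta}|\le(\log s)/\sqrt n$.

Fix an $O$ with these properties on whose range the counter is accurate. From now on, for $x\in\R^s$, we write $N(x)$ for the sum of the counts of $Ox/\sqrt s$ and $-Ox/\sqrt s$. Thus
\[
N(x)=\sum_if_i(\ip{\theta_i,x}),\qquad f_i(z)=\mathbf 1\{|z|\ge b_i\},\qquad b_i>0.
\]
With $\nu(x)=\|x\|^2/s$, accuracy gives
\begin{equation}\label{eq:mono}
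N(x)<N(y)\quad\text{whenever}\quad1<\nu(x),\quad\nu(x)+9\delta\le\nu(y)<4 .
\end{equation}
This is the only property of the counter that we use. Let $\Phi_i(v)=\Prob(\sqrt v|\gamma|\ge b_i)$ and $\Psi=\sum_i\Phi_i$. Then $\Psi(v)$ is the mean of $N$ under $\mathcal N(0,vI)$, and
\[
\Phi_i'(v)=b_iv^{-3/2}\phi(b_i/\sqrt v).
\]

We first show that $\Psi$ is not flat. Let $y$ be Gaussian with covariance $3P_W$, where $W$ has codimension $\lfloor s/10\rfloor$ and is orthogonal to the $\lfloor s/10\rfloor$ vectors $\theta_i$ with the smallest $b_i$. All these $b_i$ are at most $\sqrt{18\ell}$. Otherwise \v Sid\'ak's inequality would give
\[
\Prob(N(y)=0)\ge(1-2\delta^3)^m\ge e^{-4\delta s}>e^{-cs}\ge\Prob(\nu(y)<2).
\]
Then $N$ would vanish on a segment $[0,y]$ with $\nu(y)\ge2$, contrary to \eqref{eq:mono}. Since $\nu(y)\to2.7$ in probability, \eqref{eq:mono} now yields
\[
\Psi(2)-o(s)\le\E N(y)\le\Psi(3)-\delta^4\lfloor s/10\rfloor .
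\]
Hence $\Psi'(\bar v)\ge\delta^5s$ for some $\bar v\in[2,3]$.

Let $v_0$ maximize $\Psi'(v)/v$ on $[\bar v,3.6]$. If $v_0>\bar v$, then $v_0\Psi''(v_0)\ge\Psi'(v_0)$. If $v_0=\bar v$, then $\Psi'(1.2v_0)\le1.2\Psi'(v_0)$. Rescale $x$ so that $v_0$ becomes $1$. This divides each $b_i$ by $\sqrt{v_0}$, and \eqref{eq:mono} remains valid for $\nu$ in $(0.5,1.1)$, with $4.5\delta$ in place of $9\delta$. Put
\[
c_i=\Phi_i'(1)=b_i\phi(b_i),\qquad A=\sum_ic_i,\qquad\eta=\delta A/m .
\]
Then $\delta^5s\le A\le m$ and $\delta^8\le\eta\le\delta$. Errors of size $o(s)$ are eventually smaller than $\delta A$. One of the following alternatives holds:
\[
\text{(a)}\quad\Psi''(1)\ge A,\qquad\qquad\text{(b)}\quad\sum_ic_ie^{b_i^2/12}\le2A .
\]

Set $T^2=32\ell$, $\omega=1/T^2$ and $k=\lceil12\ell\rceil$, so that $e^{-T^2/4}\le\eta$ and $2^{-k}\le\eta$. For $|v-1|\le2\omega$ we have $\Phi_i'(v)\le3c_i$ if $b_i\le T$, and $\Phi_i'(v)\le\eta$ otherwise. Thus $\Psi'\le4A$ on this interval. Comparing a point $x$ with Gaussian vectors of variance $\nu(x)\pm5\delta$ gives
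\begin{equation}\label{eq:approx}
|N(x)-\Psi(\nu(x))|\le21\delta A\qquad\text{whenever }|\nu(x)-1|\le\omega .
\end{equation}

\medskip\noindent
{\bf Step (II): the response to spikes.}
Let $\xi\in\R^s$ be a random vector with finitely many values, with $\|\xi\|\le1$ and $\E\xi\xi^T\preceq(10/s)I$. Define
\[
G(t)=\frac st\,\E\sum_i\big[\Phi_i(1+t\ip{\theta_i,\xi}^2)-\Phi_i(1)\big],\qquad G(0)=s\sum_ic_i\,\E\ip{\theta_i,\xi}^2 .
\]
We claim that
\begin{equation}\label{eq:spike}
\big|G(t)-A\,\E\|\xi\|^2\big|\lesssim\delta A\qquad\text{for }0\le t\le\exp(\delta^{-9}).
\end{equation}
By continuity, assume $t>0$. For $0\le\lambda\le\omega/2$, let
\[
X_\lambda=g+\sqrt t\sum_{j\le J}\gamma_j\xi_j .
\]
Here $g$ is standard Gaussian, $J$ is Poisson with mean $\lambda s/t$, the $\xi_j$ are copies of $\xi$, and all are independent. Since $\E\ip{\xi_1,\xi_2}^2\le10/s$, the variance of $\|X_\lambda\|^2$ is at most $Cs(1+t)$. So $\nu(X_\lambda)=1+\lambda\E\|\xi\|^2+o(1)$ in probability. By \eqref{eq:approx}, the function
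\[
F(\lambda)=\E N(X_\lambda)-\Psi(1+\lambda\E\|\xi\|^2)
\]
is bounded by $22\delta A$ in absolute value. Its derivative at $0$ is $G(t)-A\,\E\|\xi\|^2$.

Fourier inversion gives
\[
\E f_i(\ip{\theta_i,X_\lambda})=1-\frac2\pi\int_0^\infty\frac{\sin b_iz}{z}\,e^{-z^2/2-\lambda\psi_i(z)}\,dz,
\qquad \psi_i(z)=\frac st\,\E\big(1-e^{-tz^2\ip{\theta_i,\xi}^2/2}\big).
\]
As $0\le\psi_i(z)\le5z^2$, the $k$th derivative in $\lambda$ is at most $10^kk!$ in absolute value. The same holds for $\Phi_i(1+\lambda\E\|\xi\|^2)$. Lemma \ref{lem:markov} now proves \eqref{eq:spike}, because $2m(5\omega)^k\le2m\eta=2\delta A$.

\medskip\noindent
{\bf Step (III): few hyperplanes are nearly parallel.}
Let $H=\sum_ic_i\theta_i\theta_i^T$. For $0\preceq\Xi\preceq I$, apply \eqref{eq:spike} at $t=0$ with $\xi$ a uniformly chosen column of $\Xi^{1/2}$. By linearity,
\begin{equation}\label{eq:iso}
\Big|\tr(H\Xi)-\frac As\tr\Xi\Big|\lesssim\delta A\,\|\Xi\|\qquad\text{for all symmetric }\Xi .
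\end{equation}
Let $P$ be the spectral projection of $H$ for the eigenvalues at most $10A/s$. Put $u_i=P\theta_i$ and $\rho_{ij}=\ip{u_i,u_j}$. For $\Xi=I-P$, the first term in \eqref{eq:iso} is at least ten times the second. Therefore
\begin{equation}\label{eq:P}
\sum_ic_i\|\theta_i-u_i\|^2\lesssim\delta A,\qquad\qquad\sum_ic_iu_iu_i^T\preceq\frac{10A}{s}I .
\end{equation}
We claim that there are numbers $e_i\ge\|\theta_i-u_i\|^2$ such that, for all $\Lambda\ge1$,
\begin{equation}\label{eq:Q}
\sum_ic_ie_i\lesssim\delta A,\qquad\qquad\sum_{i,j:\ e_i,e_j\le\Lambda\delta}c_ic_j\rho_{ij}^4\lesssim\frac{\Lambda^2A^2}{M}.
\end{equation}

\emph{The case $n\le s/\delta$.} Take $e_i=\|\theta_i-u_i\|^2$. Use Step (II) with $\xi=u_j$ chosen with probability $c_j/A$. Then
\[
G(t)=\sum_{i,j}\pi_{ij}S_i(t\rho_{ij}^2),\qquad\pi_{ij}=\frac sAc_j\rho_{ij}^2,\qquad S_i(y)=\frac{\Phi_i(1+y)-\Phi_i(1)}{y},\qquad S_i(0)=c_i .
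\]
By \eqref{eq:P}, $\sum\pi_{ij}\le10m$. Also $0\le S_i(y)\le\min\{C,1/y\}$ and $|S_i(y)-c_i|\le Cy$.

For some integer $1\le d\le\lceil1/\eta\rceil$, the pairs with $\eta^{2d+2}<\rho_{ij}^2\le\eta^{2d}$ have total weight $\pi$ at most $10m\eta$. Take $t=\eta^{-2d-1}\le\exp(\delta^{-9})$. Pairs above this band have $S_i(t\rho_{ij}^2)\le\eta$. Pairs below it have $S_i(t\rho_{ij}^2)\le c_i+C\eta$. Hence, by \eqref{eq:spike},
\[
\sum_{\rho_{ij}^2>\eta^{2d+2}}\pi_{ij}c_i\le G(0)-G(t)+Cm\eta\lesssim\delta A .
\]
The remaining pairs contribute at most $10m\eta$ to $\sum\pi_{ij}c_i\rho_{ij}^2$. It follows that $\sum c_ic_j\rho_{ij}^4\lesssim\delta A^2/s=A^2/M$.

\emph{The case $n>s/\delta$.} Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\bar H=\sum_ic_i\alpha_i\alpha_i^T$. For $v\in[2,4]\cap s^{-1}\mathbb Z$, define $\bar H_v$ in the same way, with $c_i$ replaced by the value of $b\phi(b)$ at $b=\tau\sqrt{n/v}/\|a_i\|$. The family in Step (I) consists of one span of $r$ leading eigenvectors of $\bar H_v$, for each such $v$ and each $s\le r\le\min\{m,n\}$.

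By \eqref{eq:haar1}, $b_i=(1+o(1))\tau\sqrt{n/v_0}/\|a_i\|$. So some $\bar H_v$ differs from $\bar H$ by $o(s)$ in nuclear norm. For the corresponding subspaces $V$, \eqref{eq:haar2} gives
\[
\tr(H\Xi_V)=\frac sr(\lambda_1+\dots+\lambda_r)-\frac{As}{n}+o(s).
\]
Combining this with \eqref{eq:iso} and \eqref{eq:haar1}, we get
\[
\lambda_1+\dots+\lambda_r\lesssim\delta A\sqrt{r/s}+Ar/n .
\]
Dividing by $r$ bounds $\lambda_r$. Since $\bar H$ has rank at most $\min\{n,s/\delta^2\}$,
\[
\sum_{r\le s}\lambda_r\lesssim\delta A,\qquad\qquad\sum_{r>s}\lambda_r^2\lesssim\frac{\delta^2A^2}{s}+\frac{A^2}{n}\le\frac{2A^2}{M}.
\]
Write $\alpha_i=\alpha_i'+\alpha_i''$, where $\alpha_i'$ is the projection onto $s$ leading eigenvectors of $\bar H$. Take $e_i=\|\theta_i-u_i\|^2+\|\alpha_i'\|^2$. The first part of \eqref{eq:Q} follows. If $e_i,e_j\le\Lambda\delta$, then $|\rho_{ij}-\ip{\alpha_i'',\alpha_j''}|\le2\Lambda\delta$ by \eqref{eq:haar1}, and so
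\[
\rho_{ij}^4\le2\ip{\alpha_i'',\alpha_j''}^2+8\Lambda^2\delta^2\rho_{ij}^2 .
\]
Summing with weights $c_ic_j$ gives at most $2\sum_{r>s}\lambda_r^2+80\Lambda^2\delta^2A^2/s$. This proves \eqref{eq:Q}.

\medskip\noindent
{\bf Step (IV): fourth derivatives are small at every scale.}
Put $f_{i,v}(z)=\E f_i(z+\sqrt v\gamma)$ and $v_1=\omega/8$. Let $q$ be $\kappa$-admissible, with $1\le\kappa\le\delta^{-2}$. We claim that
\begin{equation}\label{eq:fourth}
\Big|\sum_if^{(4)}_{i,v}(\ip{\theta_i,x})\,q(\theta_i)\Big|\lesssim\frac{\kappa\,\delta A}{v^2}
\qquad\text{if }|\nu(x)-1|\le\omega/2,\quad0<v\le v_1 .
\end{equation}
Let $y_0,\dots,y_3$ be independent standard Gaussian vectors and let $\sigma=\sqrt v/2$. Define
\[
U=\frac1\kappa\sum_r\ip{y_1,B_ry_2}B_ry_3,\qquad X_t=x+\sigma(y_0+y_1+y_2+y_3+tU),\qquad F(t)=\E N(X_t)-\E N(X_{-t}).
\]
For every unit vector $\theta$, admissibility gives
\[
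\E\ip{\theta,U}^2=\kappa^{-2}\sum_{r,r'}\ip{B_r,B_{r'}}\ip{B_r\theta,B_{r'}\theta}\le\kappa^{-2}\sum_r\|B_r\theta\|^2\le1 .
\]
Averaging over $y_0$ replaces $f_i$ by $f_{i,\sigma^2}$, and $\sigma^k|f_{i,\sigma^2}^{(k)}|\le\sqrt{k!}$. Hypercontractivity therefore gives $|F^{(k)}|\le2m\sqrt{k!}\,k^{3k/2}$. Gaussian integration by parts in $y_1,y_2,y_3$ gives
\[
F'(0)=\frac{v^2}{8\kappa}\sum_if^{(4)}_{i,v}(\ip{\theta_i,x})\,q(\theta_i).
\]
By Lemma \ref{lem:markov}, it suffices to prove $|F|\le C\delta A$ on $[0,t_0]$, where $t_0=1/(5k^{3/2})$.

We show that $X_t$ and $X_{-t}$ have nearly equal norms. The variables $\ip{x,U}$ and $\ip{y_0,U}$ have second moments at most $2s$. For $j=1,2,3$, write $U=L_jy_j$, where the matrix $L_j$ is independent of $y_j$. Then $\E\|L_j\|_F^2=\E\|U\|^2\le s$. Moreover,
\[
\E(\tr L_1)^2=\E(\tr L_2)^2=\kappa^{-2}\Big\|\sum_rB_r^2\Big\|_F^2\le\kappa^2s,\qquad
\E(\tr L_3)^2\le\Big\|\sum_r(\tr B_r)B_r\Big\|_F^2\le s .
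\]
Hence $\E\ip{y_j,U}^2\le3\kappa^2s$, and
\[
\nu(X_{\pm t})=\nu(x)+v+\sigma^2t^2\|U\|^2/s+o(1)\quad\text{in probability}.
\]
By hypercontractivity, $\|U\|^2/s$ has $L^k$ norm at most $8k^3$. So $t_0^2\|U\|^2\le s$ outside an event of probability $e^{-k}\le\eta$. Thus, with probability at least $1-\eta-o(1)$, \eqref{eq:approx} applies to both points. We conclude that $|F(t)|\le42\delta A+m\eta+o(s)$, which proves \eqref{eq:fourth}.

\medskip\noindent
{\bf Step (V): conclusion under alternative (a).}
Apply Lemma \ref{lem:test} to the set of all indices, with $\kappa^2=200T^2m/s$. By \eqref{eq:q1} and \eqref{eq:P},
\[
\sum_ic_i(1-q(\theta_i))\le\ell^C\delta A+\frac{A}{5T^2}.
\]
Since $|\Phi_i''(1)|=c_i|b_i^2-3|/2\le T^2c_i+\eta$, alternative (a) gives $\sum_i\Phi_i''(1)q(\theta_i)\ge A/2$.

On the other hand, $4\Phi_i''(1)=\E f^{(4)}_{i,v_1}(\ip{\theta_i,x})$ for $x\sim\mathcal N(0,(1-v_1)I)$. Averaging \eqref{eq:fourth} over this $x$ gives $A\lesssim\kappa\delta A$. Hence $m\gtrsim s/\delta^2\ge\sqrt{sM}/\delta$.

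\medskip\noindent
{\bf Step (VI): conclusion under alternative (b).}
We apply \eqref{eq:fourth} to a form adapted to the hyperplanes that cross a short radial segment.

\emph{Removing the smoothing.} Put $v_2=\eta^2$ and $g_i=f_{i,v_1}-\frac12(v_1-v_2)f''_{i,v_1}$. By the heat equation and Taylor's formula in $v$,
\[
f_{i,v_2}-g_i=\frac14\int_{v_2}^{v_1}(v-v_2)f^{(4)}_{i,v}\,dv .
\]
Since $\log(v_1/v_2)\le C\ell$, for $x$ and $q$ as in Step (IV) we obtain
\begin{equation}\label{eq:unsmooth}
\Big|\sum_i(f_{i,v_2}-g_i)(\ip{\theta_i,x})\,q(\theta_i)\Big|\lesssim\kappa\delta A .
\end{equation}
Now let $x$ be standard Gaussian, let $z_i=\ip{\theta_i,x}$, and let $0<h\le\omega/8$. For $t\in\{1,1+h\}$,
\begin{equation}\label{eq:tiny}
\E\sum_i|f_i-f_{i,v_2}|(tz_i)\le Cm\sqrt{v_2}=C\delta A .
\end{equation}

\emph{The smooth part.} Put $w_i=g_i((1+h)z_i)-g_i(z_i)$. We have $g_i'(z)=K(z-b_i)-K(z+b_i)$ for an even kernel $K$ with $|K(z)|+|K'(z)|\lesssim e^{-z^2/(4v_1)}$. Therefore
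\[
|zg_i'(z)|\lesssim b_i\quad\text{for all }i,\qquad\qquad|zg_i'(z)|\lesssim b_i\,e^{-(|z|-b_i)^2/(8v_1)}\quad\text{if }b_i\ge1 .
\]
Since $(1+h)^2+4v_1\le1+\omega$, Gaussian integration gives
\begin{equation}\label{eq:w}
|w_i|\lesssim hb_i,\qquad\qquad\E|w_i|\lesssim hb_i\,e^{-b_i^2/(2+2\omega)}\lesssim h(c_i+\eta).
\end{equation}
Let $\mathcal G$ be the set of indices satisfying
\[
e^{b_i^2/12}\le\Lambda,\qquad e_i\le\Lambda\delta,\qquad c_i\ge A/(\Lambda m).
\]
By (b) and \eqref{eq:Q}, $\sum_{i\notin\mathcal G}c_i\lesssim A/\Lambda$. Fix $\Lambda=\ell^{C}$ with $C$ so large that
\begin{equation}\label{eq:bad}
\sum_{i\in\mathcal G}c_i\ge A/2,\qquad\qquad\E\sum_{i\notin\mathcal G}|w_i|\le hA/100 .
\end{equation}
This choice does not depend on $h$, and from here on $\lesssim$ absorbs powers of $\Lambda$. For $i\in\mathcal G$ we have $b_i\le T$ and $b_i\lesssim c_i$, so $|w_i|\lesssim hc_i$. By \eqref{eq:Q},
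\[
Q:=\sum_{i,j\in\mathcal G}c_ic_j\rho_{ij}^4\lesssim A^2/M .
\]

\emph{The crossing hyperplanes.} Define
\[
R=\{i\in\mathcal G:|z_i|<b_i\le(1+h)|z_i|\},\qquad\mu=\E|R|,\qquad Y=\sum_{i,j\in R}\rho_{ij}^2 .
\]
For $i\in\mathcal G$ we have $hc_i\le\Prob(i\in R)\le3hc_i$, so $hA/2\le\mu\le3hA$.

Let $i,j\in\mathcal G$. If $|\rho_{ij}|\le1/2$, then $|\ip{\theta_i,\theta_j}|\le0.6$. The joint density of $(z_i,z_j)$ is then bounded, and $\Prob(i,j\in R)\le Ch^2b_ib_j\lesssim h^2c_ic_j$. If $|\rho_{ij}|>1/2$, we use $\rho_{ij}^2\le4\rho_{ij}^4$ and $\Prob(j\in R)\lesssim hc_ic_jm/A$. Together with \eqref{eq:P}, these bounds give
\[
\E Y\lesssim\frac{h^2A^2}{s}+\frac{hmQ}{A}\lesssim\mu\Big(\frac\mu s+\frac mM\Big)\le\mu\Big(\frac\mu s+\frac1\delta\Big).
\]
Set $\kappa^2=100\,\E Y/\mu$. Since $Y\ge|R|/2$, we have $1\le\kappa\le\delta^{-2}$.

For each $x$, take $q$ and $\Pi$ from Lemma \ref{lem:test}, applied to this $R$ and $\kappa$. By Cauchy--Schwarz,
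\[
\sum_{i\in R}\|\Pi u_i\|^2=\Big\langle\Pi,\sum_{i\in R}u_iu_i^T\Big\rangle\le\frac{\sqrt{|R|Y}}{\kappa}.
\]
Every increment $f_i((1+h)z_i)-f_i(z_i)$ is nonnegative, and it equals $1$ for $i\in R$. Thus \eqref{eq:q1} gives
\begin{equation}\label{eq:key}
(1-4\Lambda\delta)|R|-\frac{4\sqrt{|R|Y}}{\kappa}\le\sum_i\big[f_i((1+h)z_i)-f_i(z_i)\big]q(\theta_i).
\end{equation}
By Cauchy--Schwarz and the choice of $\kappa$, the left side has mean at least $\mu/2$.

With probability $1-o(1)$, \eqref{eq:unsmooth} applies at both $x$ and $(1+h)x$. It holds for every admissible form, so the dependence of $q$ on $x$ is harmless. On this event, by \eqref{eq:q2}, the right side of \eqref{eq:key} is at most
\[
\ell^C\kappa\delta A+\ell^Ch\sqrt{|R|Q}+\sum_{i\notin\mathcal G}|w_i|+\sum_{t\in\{1,1+h\}}\sum_i|f_i-f_{i,v_2}|(tz_i).
\]
Take expectations, using \eqref{eq:tiny} and \eqref{eq:bad}. The third term contributes at most $\mu/50$, so
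\[
\mu\lesssim\kappa\delta A+\mu\sqrt{\mu/M}.
\]
Finally, choose $h=\ell^{-C}\min\{1,M/A\}$, with $C$ large enough that the last term is absorbed by the left side. Writing $M'=\min\{A,M\}$, we obtain
\[
M'\lesssim\delta A\Big(\sqrt{M'/s}+\delta^{-1/2}\Big).
\]
If $A\le M$, this says $1\lesssim\delta\sqrt{A/s}+\sqrt\delta$, so $A\gtrsim s/\delta^2\ge\sqrt{sM}/\delta$. If $A>M$, then $M/s\ge1/\delta$ gives $M\lesssim\delta A\sqrt{M/s}$, so again $A\gtrsim\sqrt{sM}/\delta$. Since $m\ge A$, the proof is complete.
\end{proof}

\begin{remark}[Arbitrary functions of the count]\label{rem:mono}
If the $a_i$ are distinct, Theorem \ref{thm:lower} holds for every function $D$. Their restrictions to a random subspace are almost surely distinct, and only \eqref{eq:mono} needs checking. Suppose that $x,y$ lie in the open annulus, $\|y\|>\|x\|+2\delta$, and $N(y)\le N(x)$ for the original count. This count is nondecreasing and right-continuous along rays. So there are points $y_1,y_2$ on none of the hyperplanes, of norm slightly above $\|y\|$, with $N(y_1)\le N(x)\le N(y_2)$. A generic path joining them in a thin shell crosses one hyperplane at a time. It therefore contains a point with count $N(x)$, which contradicts accuracy.
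\end{remark}

\begin{remark}[The dimension must be large]
Some condition $s\ge s_0(\delta)$ is necessary. The construction in Theorem \ref{thm:upper} with $U=\sqrt n\,I$, $\Delta=\delta$ and $K=\lceil4n/\delta\rceil$ never saturates and uses $O(n^2/\delta)$ measurements. This is smaller than $n\delta^{-3/2}$ when $n\ll\delta^{-1/2}$. Our proof requires $s_0(\delta)$ to be exponential in a power of $1/\delta$, because of the choice of $t$ in Step (III).
\end{remark}

\section{Conclusions}

With a common threshold, the number of positive bits determines the norm in high dimension at the optimal uniform rate $(n/m)^{2/3}$, up to logarithms. For sparse vectors, the Gaussian counter of \cite{KSW} is nearly optimal among basis-independent designs in the compressive regime. A tight frame with dithered quadratic levels is nearly optimal in the oversampled regime.

Three extensions are not settled here. For a design tailored to one sparsity basis, restriction to a coordinate subspace gives $m\gtrsim s\delta^{-3/2}$, but the two larger lower bounds use a random basis. We do not know whether $s_0(\delta)$ can be polynomial in $1/\delta$. Finally, the lower bound uses that the count is nondecreasing along rays, so it does not cover thresholds of both signs.

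\end{document}
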